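# Gradient Descent Provably Solves Inverse Volume Rendering of Textured Scenes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Radiance field methods reconstruct a scene by fitting an absorbing density and an emitted color to images with gradient descent. When the color is a known constant, this is nonlinear computed tomography (CT), for which convergence guarantees exist. When the color is unknown, it can compensate for errors in the density, and the problem is no longer a linear one in disguise. We show that texture removes this obstacle. Consider a voxel scene whose view-independent color has a random component on a grid finer than that of the density, and fit differences of neighboring pixels by least squares. With high probability, the true scene is the only stationary point of this nonconvex loss. Projected gradient descent converges to it geometrically from any initial density. The theorem concerns actual line integrals and requires on the order of $n\log n$ rays for $n$ color voxels. It allows any convex constraint on the density and tolerates adversarial noise. The texture may vanish in amplitude as the resolution grows, and it may be confined to an arbitrarily small ball. The same result covers joint recovery of activity and attenuation in three-dimensional single-photon emission tomography.

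## I. Introduction

A pixel that looks through a volume of density $\sigma$ and color $f$ records

$$
y=\int_{\mathbb R}\sigma(p+t\theta)\,f(p+t\theta)\,\exp\Big(-\int_t^\infty\sigma(p+t'\theta)\,dt'\Big)\,dt. \tag{1}
$$

Here $p+t\theta$ is the ray of the pixel, oriented toward the camera [2]. Neural radiance fields [3] and their voxel counterpart, Plenoxels [4], estimate both $\sigma$ and $f$ by running a gradient method through this formula.

If $f\equiv1$, the integral collapses to the Beer–Lambert model of CT,

$$
y=1-\exp\Big(-\int_{\mathbb R}\sigma(p+t\theta)\,dt\Big). \tag{2}
$$

Fridovich-Keil, Valdivia, Wetzstein, Recht and Soltanolkotabi [1] proved that gradient descent inverts a version of (2) in which the line integrals are replaced by Gaussian measurements. Their experiments run on the Plenoxels code, which was written to invert (1). This raises the question of whether gradient descent provably solves that larger problem.

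An unknown color changes the problem substantially. A measurement in (2) is a monotone function of one linear functional, and the analyses in [1], [7], [8] all depend on that structure. A measurement in (1) has no such form. A wrong density can be partly, and sometimes completely, hidden by a wrong color. In emission tomography this is known as the identification problem, and it has infinite-dimensional families of indistinguishable solutions [6].

We prove that gradient descent nevertheless succeeds on textured scenes. Our contributions are as follows.

- We show that a least-squares loss for (1) has no spurious stationary points, and that joint gradient descent on density and color converges globally at a geometric rate. To our knowledge this is the first global recovery guarantee for a gradient method on this problem.
- We work with true rays and trilinear voxels. The number of rays is optimal in the number of color voxels up to one logarithm, and the guarantee is stable under noise.
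- We quantify how little texture is needed. At resolution $N$, a random perturbation of amplitude $O(\sqrt{\log N/N})$ suffices for any color field of bounded variation. Texture in a single ball suffices to recover the whole scene.

## II. Problem formulation

Let $\phi(x)=\prod_{i=1}^3(1-|x_i|)_+$ be the trilinear interpolation kernel, and let $\Omega=[0,1]^3$. For integers $M\ge2$ and $N\ge 2M$, we represent density and color as

$$
\sigma(x)=\sum_{k\in\{0,\dots,M\}^3}\sigma_k\,\phi(Mx-k),\qquad
f(x)=\sum_{j\in\{1,\dots,N-1\}^3}f_j\,\phi_j(x),
$$

where $\phi_j(x)=\phi(Nx-j)$ is centered at $x_j=j/N$. There are $d=(M+1)^3$ density values and $n=(N-1)^3$ color values. We identify each function with its vector of values and write $|\cdot|$ for the Euclidean norm. We give the color space $W$ the Sobolev norm $\|f\|:=\|f\|_{H^{1/2}(\mathbb R^3)}$.

A ray is a pair $\ell=(\theta,p)$ with $\theta\in\mathbb S^2$ and $p\in\theta^\perp$. For a weight $w(x,\theta)$, define

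$$
A_wf(\ell)=\int_{\mathbb R} w(p+t\theta,\theta)f(p+t\theta)\,dt,\qquad
D\sigma(x,\theta)=\int_0^\infty\sigma(x+t\theta)\,dt .
$$

The density ranges over a closed convex set $\mathcal K\subseteq[\tau_0,\tau]^d$ that contains the true density $\sigma^\star$. This set may be the whole box, or it may encode a convex prior such as a total variation bound. We treat two models together, and write $A_\sigma=A_{w_\sigma}$ in both.

- **Color model.** Here $w_\sigma=\sigma e^{-D\sigma}$, which is exactly (1). We require $\tau_0>0$ and set $\Lambda=Me^\tau\max(1,1/\tau_0)$.
- **Emission model.** Here $w_\sigma=e^{-D\sigma}$, so $f$ is color premultiplied by density. This is also the model of single-photon emission computed tomography (SPECT). We take $\tau_0=0$, which allows empty space, and set $\Lambda=Me^\tau$.

The true color is a fixed field $\bar f\in W$ plus a texture of amplitude $s>0$:

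$$
f^\star=\bar f+s\sum_j\xi_j\phi_j . \tag{3}
$$

The $\xi_j$ are independent, have mean zero, and satisfy $|\xi_j|\le1$. Their variances $v_j$ may differ and may vanish. Neither $\bar f$ nor $\xi$ is known to the algorithm.

We observe $m$ independent pairs of neighboring rays, drawn independently of the scene. The ray $\ell_i$ has $\theta_i$ uniform on $\mathbb S^2$ and $p_i$ uniform in the disc of radius $3$ in $\theta_i^\perp$. Its neighbor $\ell_i'$ is its translate by $z_i/N$, where $z_i$ is an independent uniform unit vector. The readings are

$$
y_i=A_{\sigma^\star}f^\star(\ell_i)+\epsilon_i,\qquad y_i'=A_{\sigma^\star}f^\star(\ell_i')+\epsilon_i' .
$$

We fit their differences with the loss

$$
\mathcal L(\sigma,f)=\frac{N}{2ms^2}\sum_{i=1}^m\Big(A_\sigma f(\ell_i')-A_\sigma f(\ell_i)-(y_i'-y_i)\Big)^2 . \tag{4}
$$

Starting from any $\sigma_0\in\mathcal K$ and $f_0=0$, we update both fields simultaneously:

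$$
\begin{aligned}
\sigma_{t+1}&=\mathcal P_{\mathcal K}\big(\sigma_t-\mu\nabla_\sigma\mathcal L(\sigma_t,f_t)\big),\\
f_{t+1}&=f_t-\mu Ns^2\,G^{-1}\nabla_f\mathcal L(\sigma_t,f_t).
\end{aligned}\tag{5}
$$

Here $\mathcal P_{\mathcal K}$ is Euclidean projection. The choice $G=N^{-2}I$ is ordinary gradient descent with one learning rate per field, and for it we set $N_G=N$. We also allow $G$ to be the $H^{1/2}$ Gram matrix of the $\phi_j$. This is a fixed preconditioner, and for it we set $N_G=1$. We measure the error by

$$
\operatorname{err}(\sigma,f)=|\sigma-\sigma^\star|^2+\frac{\|f-f^\star\|^2}{Ns^2}.
$$

*Relation to practice.* The rays, the interpolation and the joint updates follow voxel radiance fields. Our setting differs from [4] in three main ways: the color is view-independent, the density has its own coarser grid, and the loss compares pixel differences. Taking differences gives fine detail more weight than slowly varying color, which the proof uses. We consider one color channel against a black background. Once $\sigma^\star$ is known, every further channel is a linear problem.

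## III. Global convergence for textured scenes

Some hypothesis on the scene is necessary, since every density fits the data when $f^\star=0$. Ours says that any change of density alters the way the textured voxels are attenuated in different directions.

**Definition 1 (Visibility).** The texture has visibility $\lambda\in(0,1]$ if

$$
\frac1{N^3}\sum_jv_j\operatorname{Var}_\theta\big[Dh(x_j,\theta)\big]\ge\lambda|h|^2\qquad\text{for all }h\in\mathbb R^d,
$$

where $\theta$ is uniform on $\mathbb S^2$.

This condition involves only the variances $v_j$ and the two grids. We verify it in Section V. Our main result is proved in Appendix A.

**Theorem 1.** *There are positive numerical constants $c_0,c_1,c_2$ for which the following holds in both models. Fix $\sigma^\star\in\mathcal K$, let $f^\star$ be given by (3) with visibility $\lambda$, and put $\Gamma=\Lambda/\lambda$. Suppose that the readings are noiseless and that*

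$$
N\ge\Gamma^{c_1},\qquad Ns^2\ge\Gamma^{c_1}\|\bar f\|^2,\qquad m\ge\Gamma^{c_1}\,n\log n . \tag{6}
$$

*Then, with probability at least $1-2n^{-10}$:*

*(a) The pair $(\sigma^\star,f^\star)$ is the only stationary point of $\mathcal L$ on $\mathcal K\times W$. That is, every other point has a feasible direction with negative directional derivative.*

*(b) For every $\sigma_0\in\mathcal K$ and every step size $0<\mu\le\Gamma^{-c_0}$, the iterates (5) satisfy*

$$
\operatorname{err}(\sigma_t,f_t)\le\Gamma^{c_2}\Big(1-\frac{\mu}{\Gamma^{c_2}N_G}\Big)^t\qquad\text{for all }t\ge0 .
$$

At least $n$ readings are needed to determine a general color even when the density is known. For fixed $\Gamma$, the sample size in (6) is therefore optimal up to a logarithm. With $\mu=\Gamma^{-c_0}$, ordinary gradient descent reaches error $\delta$ in $O(n^{1/3}\log(1/\delta))$ iterations. The preconditioned method needs $O(\log(1/\delta))$ iterations at every color resolution. No special first step is required. The constants are exponential in the density bound $\tau$, as those of [1] are in the signal norm.

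The mechanism can be seen on a single voxel. From direction $\theta$ it appears with brightness $a_\star(\theta)=w_{\sigma^\star}(x_j,\theta)$. A candidate density $\sigma^\star+h$, with the color rescaled to fit as well as possible, predicts the brightness $a_\star e^{-u}$. Here $u(\theta)$ equals $Dh(x_j,\theta)$ up to a constant. The derivative of the remaining squared misfit in the direction $h$ is a positively weighted average of

$$
u\,e^{-u}\,(1-e^{-u})\ \ge\ 0. \tag{7}
$$

This is the function behind the correlation bound in [1]. Each textured voxel thus acts as a CT source of unknown intensity placed inside the scene. The proof shows that this picture remains accurate when all $n$ colors are refitted together. Independence then cancels the interactions between different voxels.

## IV. Noisy measurements

The guarantee persists under noise, up to an error floor. The next theorem is also proved in Appendix A.

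**Theorem 2.** *Keep the hypotheses of Theorem 1, but allow noise. With probability at least $1-2n^{-10}$, for every noise vector satisfying*

$$
\varsigma^2:=\frac{N}{ms^2}\sum_{i=1}^m(\epsilon_i'-\epsilon_i)^2\le1,
$$

*and every $\sigma_0$ and $\mu$ as in Theorem 1, the iterates (5) satisfy*

$$
\operatorname{err}(\sigma_t,f_t)\le\Gamma^{c_2}\Big(1-\frac{\mu}{\Gamma^{c_2}N_G}\Big)^t+\Gamma^{c_2}\varsigma^2 .
$$

A ray averages about $N$ voxels, so a texture of amplitude $s$ produces image contrast of order $s/\sqrt N$. The number $\varsigma$ is the noise level relative to this contrast. The noise may depend arbitrarily on the scene and the rays.

## V. How much texture is enough

We now check the hypotheses for concrete scenes. The proof is in Appendix B.

**Theorem 3.** *Let $v\in(0,1]$. There are numerical constants $c,C>0$ such that the following hold.*

*(a) If $v_j\ge v$ for all $j$ and $N\ge CM^6$, then the texture has visibility $cvM^{-5}$.*

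*(b) For each open ball $O\subset\Omega$ there are $c(M,O)>0$ and $N_0(M,O)$ with the following property. If $v_j\ge v$ whenever $x_j\in O$, and $N\ge N_0(M,O)$, then the texture has visibility $c(M,O)\,v$.*

*(c) If $\sup_x|\bar f(x)|\le1$, then $\|\bar f\|^2\le C\big(1+\|\nabla\bar f\|_{L^1}\log N\big)$.*

By (a), a texture that fills the volume makes $\Gamma$ polynomial in $\Lambda$ and $1/v$. The density resolution $M$ may then grow as a fixed power of $N$. By (b), texture in one ball is enough for gradient descent to recover density and color everywhere, although the constant in this case is not explicit.

Part (c) covers bounded piecewise smooth colors with sharp edges. For these, and fixed $\Gamma$, the second condition in (6) holds once $s$ exceeds a constant multiple of $\sqrt{\log N/N}$. Every such scene is therefore within a vanishing random perturbation of one that gradient descent reconstructs exactly.

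## VI. Related work

*Nonlinear CT.* The guarantees of [1] were improved by Charisopoulos and Willett [7], who use a nonsmooth loss to obtain polynomial dependence on the signal norm. Lou et al. [8] handle nonnegative measurement matrices and polychromatic sources through a monotone variational inequality. These works recover a single unknown field through a monotone link. For a polychromatic model with two unknown fields and arbitrary measurement vectors, Chen and Pananjady [9] prove NP-hardness.

*Radiance fields.* Compensation between geometry and appearance is discussed by Zhang et al. [5] and, recently, by Zhou [15]. Baker, Sim and Kanade [13] showed that texture governs the uniqueness of opaque Lambertian surfaces. Csillag et al. [14] apply functional gradient descent to radiance fields. We know of no result in this literature showing that a gradient method recovers the true volume from an arbitrary initial density.

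*The identification problem.* Natterer [10] studied unknown attenuation with finitely many point sources. In the plane, Stefanov [6] proved local uniqueness and stability under a non-trapping condition, and non-uniqueness for radial pairs. Holman and Richardson [11] treat attenuations that take finitely many values. Other work adds information, such as scattered photons [12] or time of flight [25]. Theorem 1 uses attenuated line integrals alone and describes the global optimization landscape.

*Tools.* Step I of our proof combines Novikov's inversion formula [16], [17] with velocity averaging [18]. Eliminating the linear variable is the idea of variable projection [19], which we use only in the analysis. The sampling argument follows [21], and the descent argument is of proximal Polyak–Łojasiewicz type [20]. Theorem 3(b) rests on unique continuation for Riesz potentials, as in [22]. The strategy of proving a correlation inequality and then concentrating it comes from [1].

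## VII. Discussion

We have shown that fine random texture makes the joint recovery of density and color globally tractable by gradient descent. The texture supplies many internal sources, and each of them inherits the favorable geometry of nonlinear CT.

The numerical exponents are not optimized, so (6) is a scaling law and does not give practical thresholds. The exponential dependence on $\tau$ restricts the result to translucent volumes. We do not treat density and color on the same grid, the loss on undifferenced pixels, or view-dependent color. In the last case the best color correction depends on $\theta$, and the sign in (7) is no longer guaranteed.

## Appendix A. Proof of Theorems 1 and 2

### A. Notation

Dividing colors and readings by $s\sqrt N$ preserves the loss, the iteration, the error and $\varsigma$. We therefore assume $s=N^{-1/2}$.

The letters $c,C$ denote positive numerical constants that do not depend on $c_0,c_1,c_2$. We write $a\lesssim b$ for $a\le\Gamma^Cb$. Since $\Gamma\ge2$, this notation absorbs numerical constants as well as powers of $d$ and $e^\tau$. Put $\eta=\Gamma^{-c_1/4}$. Then (6) gives

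$$
N^{-1/4}\le\eta,\qquad\|\bar f\|\le\eta,\qquad m\ge\eta^{-4}n\log n .
$$

Enlarging $c_1$ makes any quantity $\lesssim\eta$ smaller than a prescribed $\Gamma^{-C}$. We do this finitely many times.

Throughout, $\sigma$ ranges over the box $\mathcal K_0=[\tau_0,\tau]^d$ and $h=\sigma-\sigma^\star$, so $|h|\lesssim1$. We write $w_\star=w_{\sigma^\star}$ and $A_\star=A_{\sigma^\star}$. We write $\dot w=\partial w_\sigma[h]$ for the derivative of $w_\sigma$ in the direction $h$.

For a weight $w$, let $[w]=\sup|w|+\sup_\theta\operatorname{Lip}w(\cdot,\theta)$. This norm is submultiplicative. Every $h'\in\mathbb R^d$ defines a function with Lipschitz constant at most $CM|h'|$ and support of diameter less than $4$. Hence $[h']+[Dh']\le CM|h'|$. For $x\in\Omega$, the function $Dh'(x,\cdot)$ is also $CM|h'|$-Lipschitz. Moreover $0\le D\sigma\le4\tau$. By the product rule, $\sigma\mapsto w_\sigma$ and its first three derivatives are $\lesssim1$ in the norm $[\cdot]$ on $\mathcal K_0$.

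For a function $u$ of points or of rays, let $\delta_zu=N\big(u(\cdot+z/N)-u\big)$. Spheres carry their uniform probability measures, and rays carry the measure $d\ell=dp\,d\theta/(9\pi)$. Define

$$
\langle u,u'\rangle_Y=\mathbb E_z\int\delta_zu\;\delta_zu'\,d\ell,\qquad
\langle u,u'\rangle_m=\frac1m\sum_{i=1}^m\delta_{z_i}u(\ell_i)\,\delta_{z_i}u'(\ell_i).
$$

For $f\in W$, the function $\delta_zA_wf$ vanishes when $|p|>3$. On such functions the first form is therefore the expectation of the second. Treating the noise as a function on the sampled rays, we have $\|\epsilon\|_m=\varsigma$ and

$$
\mathcal L(\sigma,f)=\tfrac12\|A_\sigma f-A_\star f^\star-\epsilon\|_m^2 .
$$

### B. Proof outline

The proof has five steps. Steps I–IV are proved in the subsections that follow.

**Step I: Conditioning in the color.** For all weights $w$, all $\sigma\in\mathcal K_0$ and all $f\in W$,

$$
\|A_wf\|_Y\le C[w]\,\|f\|,\qquad\|A_\sigma f\|_Y\gtrsim\|f\|. \tag{8}
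$$

Along the way we obtain the voxel inequalities

$$
cN^{-3/2}|f|\le\|f\|_{L^2}\le CN^{-3/2}|f|,\qquad
\|f\|_{H^1}\le C\sqrt N\|f\|,\qquad \|f\|\le C\sqrt N\|f\|_{L^2}. \tag{9}
$$

In particular $\|f\|\le C|f|/N$, and so $\|f^\star\|\le C$.

By (8), the operator $A_\sigma:W\to Y$ has a pseudoinverse $A_\sigma^+=(A_\sigma^*A_\sigma)^{-1}A_\sigma^*$ of norm $\lesssim1$. Define

$$
B_\sigma f=A_\sigma^+A_\star f,\qquad r_\sigma(f)=A_\sigma B_\sigma f-A_\star f .
$$

If the true color is $f$, then $B_\sigma f$ is the best color for the density $\sigma$. The residual $r_\sigma(f)$ is $Y$-orthogonal to $A_\sigma W$. The identities

$$
B_\sigma f-f=-A_\sigma^+A_{w_\sigma-w_\star}f,\qquad r_\sigma(f)=(I-A_\sigma A_\sigma^+)A_{w_\sigma-w_\star}f
$$

give

$$
\|B_\sigma f-f\|+\|r_\sigma(f)\|_Y\lesssim|h|\,\|f\|. \tag{10}
$$

The central quantity is the correlation

$$
Q_\sigma(f)=\big\langle r_\sigma(f),\,A_{\dot w}B_\sigma f\big\rangle_Y .
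$$

It is the derivative of $\frac12\|r_\sigma(f)\|_Y^2$ in the direction $h$, and it satisfies $|Q_\sigma(f)|\lesssim|h|^2\|f\|^2$.

**Step II: Correlation for one voxel.** Let $\rho=(N^{1/4}+3)/N$. If $\operatorname{dist}(x_j,\partial\Omega)\ge\rho$, then for all $\sigma\in\mathcal K_0$,

$$
N^2Q_\sigma(\phi_j)\ge\Gamma^{-C}\operatorname{Var}_\theta\big[Dh(x_j,\theta)\big]-\Gamma^CN^{-1/4}|h|^2 . \tag{11}
$$

**Step III: Correlation for the scene.** There is $\alpha=\Gamma^{-C}$ such that, with probability at least $1-n^{-10}$,

$$
Q_\sigma(f^\star)\ge\alpha|h|^2\qquad\text{for all }\sigma\in\mathcal K_0 . \tag{12}
$$

**Step IV: Finitely many rays.** Call a weight *basic* if it is $w_\sigma$, or a first or second partial derivative of $w_\sigma$ in the values $\sigma_k$, at some $\sigma\in\mathcal K_0$. Suppose that $U$ is a sum or integral of terms $A_wf$ with $w$ basic and $f\in W$. Call the corresponding sum or integral of $\|f\|$ a *cost* of $U$. For example, $A_{w_\sigma-w_\star}f$ and $A_{\dot w}f$ have cost at most $\sqrt d\,|h|\|f\|$.

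With probability at least $1-n^{-10}$, all $U,U'$ with costs $a,a'$ satisfy

$$
\big|\langle U,U'\rangle_m-\langle U,U'\rangle_Y\big|\le2\eta\,aa' . \tag{13}
$$

Together with (8), this gives $\|U\|_m\lesssim a$ and $\|A_\sigma f\|_m\gtrsim\|f\|$.

**Step V: Combining Steps I–IV.** Assume (12), (13) and $\varsigma\le1$. The value $L_0=\mathcal L(\sigma,0)$ does not depend on $\sigma$, and $L_0\lesssim1$. On the sublevel set $\{\mathcal L\le L_0\}$ we have $\|f\|\lesssim\|A_\sigma f\|_m\le2\sqrt{2L_0}$. Thus $\|f\|\le F_0$ there, for some $F_0=\Gamma^C$.

Take $(\sigma,f)\in\mathcal K\times W$ in this sublevel set. Put

$$
q=f-B_\sigma f^\star,\qquad\Delta^2=|h|^2+\|q\|^2 .
$$

By (10), $\operatorname{err}(\sigma,f)\lesssim\Delta^2$. For $K\ge1$, let

$$
U=A_\sigma f-A_\star f^\star=r_\sigma(f^\star)+A_\sigma q,\qquad U'=A_{\dot w}f+KA_\sigma q .
$$

The derivative of $\mathcal L$ in the direction $(h,Kq)$ is $\langle U-\epsilon,U'\rangle_m$. Since $r_\sigma(f^\star)$ is orthogonal to $A_\sigma q$,

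$$
\begin{aligned}
\langle U,U'\rangle_Y&=Q_\sigma(f^\star)+K\|A_\sigma q\|_Y^2+\langle r_\sigma(f^\star),A_{\dot w}q\rangle_Y+\langle A_\sigma q,A_{\dot w}f\rangle_Y\\
&\ge\alpha|h|^2+K\Gamma^{-C}\|q\|^2-\Gamma^C|h|\,\|q\| .
\end{aligned}
$$

Fix $K=\Gamma^C$ large enough that the right side is at least $\alpha\Delta^2/2$. Both $U=A_\sigma(f-f^\star)+A_{w_\sigma-w_\star}f^\star$ and $U'$ have cost $\lesssim\Delta$. For $c_1$ large, (13) therefore gives $\langle U,U'\rangle_m\ge\alpha\Delta^2/4$. By Cauchy–Schwarz,

$$
\nabla\mathcal L(\sigma,f)\cdot(h,Kq)\ge\frac\alpha4\Delta^2-\Gamma^C\varsigma\Delta,\qquad\Delta\lesssim\|U\|_m\lesssim\Delta . \tag{14}
$$

At a stationary point, $f$ minimizes the convex function $\mathcal L(\sigma,\cdot)$, so the point lies in the sublevel set. The direction $-(h,Kq)$ is feasible. If $\varsigma=0$, then (14) forces $\Delta=0$. This proves Theorem 1(a).

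For the iteration, use the norm $|(h',q')|_G^2=|h'|^2+q'^\top Gq'$. By (9),

$$
c\|q'\|^2\le q'^\top Gq'\le CN_G\|q'\|^2 .
$$

On the convex set $\mathcal K_0\times\{\|f\|\le F_0+1\}$, the function $A_\sigma f$ and its first two derivatives in unit directions have cost $\lesssim1$. The first two derivatives of $\mathcal L$ are therefore $\lesssim1$ there. For $c_0$ large, a step (5) from a point $Z=(\sigma,f)$ of the sublevel set stays in this convex set, and the new point $Z^+$ obeys

$$
\mathcal L(Z^+)\le\mathcal L(Z)+\nabla\mathcal L(Z)\cdot(Z^+-Z)+\frac1{2\mu}|Z^+-Z|_G^2 .
$$

The point $Z^+$ minimizes the right side over $\mathcal K\times W$. Comparing with $Z$ gives $\mathcal L(Z^+)\le\mathcal L(Z)$, so all iterates remain in the sublevel set. Comparing with $Z-\beta(h,Kq)$, for $\beta\in[0,1]$, gives

$$
\mathcal L(Z^+)\le\mathcal L(Z)-\beta\Big(\frac\alpha4\Delta^2-\Gamma^C\varsigma\Delta\Big)+\frac{C\beta^2K^2N_G}{\mu}\Delta^2 .
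$$

Choose $\beta=c\mu\alpha/(K^2N_G)$ with $c$ small. By Young's inequality,

$$
\mathcal L(Z^+)\le\mathcal L(Z)-\frac{\beta\alpha}{16}\Delta^2+\beta\Gamma^C\varsigma^2 .
$$

By (14), $\mathcal L(Z)\le\Gamma^C\Delta^2+\varsigma^2$. Hence $\mathcal L(Z^+)\le(1-\beta')\mathcal L(Z)+\beta'\Gamma^{C'}\varsigma^2$, where $\beta'=\mu\Gamma^{-C}/N_G$ and $C'$ is numerical. Iterating,

$$
\mathcal L(\sigma_t,f_t)\le(1-\beta')^tL_0+\Gamma^{C'}\varsigma^2 .
$$

Finally, $\operatorname{err}\lesssim\Delta^2\lesssim\|U\|_m^2\le4\mathcal L+2\varsigma^2$. This proves Theorem 2 and Theorem 1(b). ∎

### C. Proof of Step I

*Voxel functions.* Write $\operatorname{sinc}t=\sin t/t$ and $\mathbb T=[-\pi,\pi]^3$. For $f\in W$,

$$
\hat f(N\zeta)=N^{-3}\hat\phi(\zeta)\sum_jf_je^{-ij\cdot\zeta},\qquad\hat\phi(\zeta)=\prod_i\operatorname{sinc}^2(\zeta_i/2).
$$

For $\omega\in\mathbb T$ and $k\in\mathbb Z^3\setminus\{0\}$,

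$$
\hat\phi(\omega)\ge c,\qquad\hat\phi(\omega+2\pi k)^2\le C|\omega|^4\prod_i(1+|k_i|)^{-4}. \tag{15}
$$

For $0\le t\le1$ it follows that

$$
\sum_{k\ne0}\big(1+N^2|\omega+2\pi k|^2\big)^t\,\hat\phi(\omega+2\pi k)^2\le CN^{2t}|\omega|^4\le C(1+N^2|\omega|^2)^t .
$$

Thus $\|f\|_{H^t}^2$ is comparable to $\int_{N\mathbb T}(1+|\zeta|^2)^t|\hat f|^2d\zeta$. This and Parseval's identity give (9).

The Fourier multiplier of $\delta_z$ has modulus at most $|\zeta|$. Its mean square over $z$ is $2N^2(1-\operatorname{sinc}(|\zeta|/N))$, which is at least $c|\zeta|^2$ on $N\mathbb T$. Consequently

$$
\|\delta_zf\|_{H^{-1/2}}\le\|f\|,\qquad\|f\|^2\le C\big(\mathbb E_z\|\delta_zf\|_{H^{-1/2}}^2+\|f\|_{L^2}^2\big). \tag{16}
$$

*Averaging.* For $F$ on $\mathbb R^k\times\mathbb S^{k-1}$ with $k\in\{2,3\}$, the averaging lemma [18] states that

$$
\Big\|\int F(\cdot,\theta)\,d\theta\Big\|_{H^{1/2}}\le C\big(\|F\|_{L^2}+\|\theta\cdot\nabla_xF\|_{L^2}\big). \tag{17}
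$$

To see this, take the Fourier transform in $x$, apply Cauchy–Schwarz in $\theta$, and use $\int(1+(\theta\cdot\zeta)^2)^{-1}d\theta\le C(1+|\zeta|)^{-1}$.

*Upper bound.* Let $\chi$ be a fixed smooth cutoff equal to $1$ on the ball of radius $4$. Apply (17) to $F=\chi wu$, where $u$ is a square-integrable function of the ray through $x$ with direction $\theta$. Since $\theta\cdot\nabla_xu=0$, duality gives $\|A_wg\|_{L^2}\le C[w]\|g\|_{H^{-1/2}}$ for $g\in L^2$ supported in the ball of radius $3$. Next,

$$
\delta_zA_wf=A_w\delta_zf+A_{\delta_zw}\big(f(\cdot+z/N)\big). \tag{18}
$$

The last term has $L^2$ norm at most $C[w]\|f\|_{L^2}$, by Cauchy–Schwarz along each ray. With (16), this proves the first half of (8).

*Lower bound.* We use Novikov's formula [16] in the form given in [17]. Let $\sigma$ and $g$ be real, smooth and compactly supported in the plane. Let $R$ be the Radon transform and $\mathcal H$ the Hilbert transform in the offset variable. Let $\vartheta^\perp$ be $\vartheta\in\mathbb S^1$ rotated by $\pi/2$. Set

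$$
u(\vartheta,t)=\int_{x\cdot\vartheta=t}e^{-D\sigma(x,\vartheta^\perp)}g(x)\,dx,\qquad\psi=\tfrac12(I+i\mathcal H)R\sigma .
$$

Then, with $d\vartheta$ denoting arc length,

$$
g=\frac1{4\pi}\operatorname{Re}\operatorname{div}J,\qquad
J(x)=\int_{\mathbb S^1}\vartheta\,e^{D\sigma(x,\vartheta^\perp)}\big(e^{-\psi}\mathcal He^{\psi}u\big)(\vartheta,x\cdot\vartheta)\,d\vartheta .
$$

Suppose that $0\le\sigma\le\tau$ and that both functions are supported in the disc of radius $3$. Since $\mathcal HR\sigma$ is real, $|e^{\pm\psi}|\le e^{3\tau}$. Hence $e^{-\psi}\mathcal He^\psi$ has norm $\lesssim1$ on $L^2$. Differentiating the integrand of $J$ along $\vartheta^\perp$ multiplies it by $-\sigma$. So (17) gives $\|\chi J\|_{H^{1/2}}\lesssim\|u\|_{L^2}$. Because $4\pi g=\operatorname{Re}(\operatorname{div}(\chi J)-\nabla\chi\cdot J)$, we obtain

$$
\|g\|_{H^{-1/2}(\mathbb R^2)}\lesssim\|u\|_{L^2}.
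$$

In $\mathbb R^3$, square this bound and integrate it over a family of parallel planes. By Plancherel's theorem, the left side dominates $c\|g\|^2_{H^{-1/2}(\mathbb R^3)}$. Averaging over the normal of the planes gives $\|g\|_{H^{-1/2}}\lesssim\|A_{e^{-D\sigma}}g\|_{L^2}$. By mollification, this holds for $\sigma\in\mathcal K_0$ and all $g\in L^2$ supported within distance $1/N$ of $\Omega$.

In the color model, apply this bound to $\sigma g$. On the support of $g$ we have $\sigma\ge\tau_0/8$. Multiplication by $1/\max(\sigma,\tau_0/8)$ has norm $\lesssim1$ on $L^2$ and $H^1$, and hence on $H^{-1/2}$ by interpolation and duality. In both models, therefore,

$$
\|g\|_{H^{-1/2}}\lesssim\|A_\sigma g\|_{L^2}. \tag{19}
$$

Apply (19) to $g=\delta_zf$, and use (18) and (16). This yields $\|f\|^2\lesssim\|A_\sigma f\|_Y^2+\|f\|_{L^2}^2$.

If the component of $z$ orthogonal to $\theta$ has length at least $1/2$, then $13N$ shifts by $z/N$ carry every ray with $|p|\le3$ out of that disc. Telescoping gives $\|A_\sigma f\|_{L^2}\le C\|A_\sigma f\|_Y$. By (19) again,

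$$
\|f\|_{L^2}^2\le\|f\|\,\|f\|_{H^{-1/2}}\lesssim\|f\|\,\|A_\sigma f\|_Y .
$$

Thus $\|f\|^2\lesssim\|A_\sigma f\|_Y^2+\|f\|\|A_\sigma f\|_Y$, which proves the second half of (8). ∎

### D. Proof of Step II

We first solve the problem with the weights frozen at $x_j$, and then bound the effect of freezing. Put $\varepsilon=N^{-1/4}$ and

$$
a=w_\sigma(x_j,\cdot),\qquad a_\star=w_\star(x_j,\cdot),\qquad\dot a=\dot w(x_j,\cdot),\qquad\gamma=Dh(x_j,\cdot).
$$

We regard these functions of $\theta$ as weights that are constant in $x$. Both $a$ and $a_\star$ lie between $\Gamma^{-C}$ and $\Gamma^C$ and have Lipschitz constants $\lesssim1$. The supremum and the Lipschitz constant of $a-a_\star$ are $\lesssim|h|$, and $\sup|\dot a|\lesssim|h|$.

**1. Frozen weights act diagonally in frequency.** For a trigonometric polynomial $b(\omega)=\sum_lb_le^{-il\cdot\omega}$ with real coefficients, let $F_b=\sum_lb_l\phi_{j+l}$. Every element of $W$ has this form. For $g$ on $\mathbb S^2$, let $\mathcal Fg(\zeta)$ be its mean over the great circle orthogonal to $\zeta$.

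By the Fourier slice theorem, the transform of $A_gF_b(\theta,\cdot)$ at $\zeta\in\theta^\perp$ is $g(\theta)\hat F_b(\zeta)$. Also,

$$
\int_{\mathbb S^2}g(\theta)\int_{\theta^\perp}H(\zeta)\,d\zeta\,d\theta=\int_{\mathbb R^3}\frac{\mathcal Fg(\zeta)}{2|\zeta|}H(\zeta)\,d\zeta .
$$

Apply Plancherel's theorem, rescale the frequency by $N$, and periodize. For weights $g,g'$ that depend only on $\theta$, the result is

$$
\langle A_gF_b,A_{g'}F_{b'}\rangle_Y=\frac1{N^2}\int_{\mathbb T}b(\omega)\overline{b'(\omega)}\,\nu_\omega(gg')\,d\omega, \tag{20}
$$

where, for a fixed numerical constant $c$,

$$
\nu_\omega(g)=c\sum_{\zeta\in\omega+2\pi\mathbb Z^3}\hat\phi(\zeta)^2\,\frac{1-\operatorname{sinc}|\zeta|}{|\zeta|}\,\mathcal Fg(\zeta).
$$

Each $\nu_\omega$ is a positive measure on $\mathbb S^2$, and $\nu_{-\omega}=\nu_\omega$. By (15), its total mass is comparable to $|\omega|$ on $\mathbb T$.

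The function $|\zeta|^{-1}(1-\operatorname{sinc}|\zeta|)\mathcal Fg(\zeta)$ has supremum and Lipschitz constant at most $C(\sup|g|+\operatorname{Lip}g)$. Both $\hat\phi^2$ and its gradient are bounded by $C\prod_i(1+|\zeta_i|)^{-4}$. Hence the periodic function $\omega\mapsto\nu_\omega(g)$ has Lipschitz constant at most $C(\sup|g|+\operatorname{Lip}g)$.

**2. The best frozen color is localized.** For $\omega\ne0$ in $\mathbb T$, define

$$
\kappa(\omega)=\frac{\nu_\omega(aa_\star)}{\nu_\omega(a^2)},\qquad\text{so that}\qquad\nu_\omega\big((\kappa a-a_\star)a\big)=0 . \tag{21}
$$

The function $\kappa$ is real and even, and it lies between $\Gamma^{-C}$ and $\Gamma^C$. From $\kappa-1=\nu_\omega(a(a_\star-a))/\nu_\omega(a^2)$ we get

$$
|\kappa-1|\lesssim|h|,\qquad|\nabla\kappa|\lesssim|h|/|\omega| .
$$

Since $|\omega|^{-2}$ is integrable in three dimensions, $\kappa-1$ has periodic $H^1$ norm $\lesssim|h|$. Let $\tilde\kappa$ be the Fourier series of $\kappa$ truncated to $|l|\le N^{1/4}$, and let $F=F_{\tilde\kappa}$. The hypothesis on $x_j$ ensures that $F\in W$. By Parseval's identity and (9),

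$$
\|\tilde\kappa-\kappa\|_{L^2(\mathbb T)}\lesssim\varepsilon|h|,\qquad\|F-\phi_j\|\lesssim|h|/N,\qquad\|F\|\lesssim1/N . \tag{22}
$$

Let $\mathcal R$ be the set of rays that pass within distance $\rho$ of $x_j$. For every weight $w$, both $\delta_zA_wF$ and $\delta_zA_w\phi_j$ vanish outside $\mathcal R$.

**3. Freezing has a small effect on $\mathcal R$.** We claim that if $w(x_j,\cdot)=0$, then every $f\in W$ and every unit vector $z$ satisfy

$$
\|\delta_zA_wf\|_{L^2(\mathcal R)}\le C\varepsilon\,[w]\,\|f\| . \tag{23}
$$

Here $f$ need not be localized. Indeed, $|\delta_z(wf)|\le[w]\,\Phi$, where

$$
\Phi(x)=|x-x_j|\,|\delta_zf(x)|+|f(x+z/N)| .
$$

By Cauchy–Schwarz, $|\delta_zA_wf(\ell)|^2\le C[w]^2\int_\ell\Phi^2$. The fraction of rays through $x$ that belong to $\mathcal R$ is at most $\rho^2/|x-x_j|^2$. Fubini's theorem and Hardy's inequality, $\int|g|^2|x-x_j|^{-2}\le4\int|\nabla g|^2$, now give

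$$
\|\delta_zA_wf\|_{L^2(\mathcal R)}^2\le C[w]^2\rho^2\int\frac{\Phi^2}{|x-x_j|^2}\,dx\le C[w]^2\rho^2\|\nabla f\|_{L^2}^2 .
$$

By (9) and $\rho\sqrt N\le4\varepsilon$, this proves (23).

**4. The frozen solution approximates the true best color.** Define

$$
r_0=A_aF-A_{a_\star}\phi_j,\qquad r_1=A_\sigma F-A_\star\phi_j .
$$

Since $r_0=A_a(F-\phi_j)+A_{a-a_\star}\phi_j$, we have $\|r_0\|_Y\lesssim|h|/N$. Also,

$$
r_1-r_0=A_{w_\sigma-a}(F-\phi_j)+A_{(w_\sigma-w_\star)-(a-a_\star)}\phi_j .
$$

Both weights vanish at $x_j$, and the second has norm $\lesssim|h|$. By (22) and (23),

$$
\|r_1-r_0\|_Y\lesssim\varepsilon|h|/N . \tag{24}
$$

Now let $f=F_b\in W$ be arbitrary. By (20) and (21),

$$
\langle r_0,A_af\rangle_Y=\frac1{N^2}\int_{\mathbb T}(\tilde\kappa-\kappa)\,\bar b\;\nu_\omega(a^2)\,d\omega .
$$

By Cauchy–Schwarz, (20) and (22), its modulus is $\lesssim\varepsilon|h|N^{-1}\|A_af\|_Y\lesssim\varepsilon|h|N^{-1}\|f\|$. Since $\delta_zr_0$ vanishes outside $\mathcal R$, (23) gives the same bound for $\langle r_0,A_{w_\sigma-a}f\rangle_Y$. Combining these bounds with (24),

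$$
|\langle r_1,A_\sigma f\rangle_Y|\lesssim\varepsilon|h|N^{-1}\|f\|\qquad\text{for all }f\in W .
$$

Choose $f=F-B_\sigma\phi_j$. Then $A_\sigma f=r_1-r_\sigma(\phi_j)$, and $r_\sigma(\phi_j)$ is orthogonal to $A_\sigma f$. So the left side equals $\|A_\sigma f\|_Y^2$. By (8) and (24),

$$
\|F-B_\sigma\phi_j\|+\|r_\sigma(\phi_j)-r_0\|_Y\lesssim\varepsilon|h|/N . \tag{25}
$$

From (23) and (25) we also get $\|A_{\dot w}B_\sigma\phi_j-A_{\dot a}F\|_Y\lesssim\varepsilon|h|/N$. Both factors in $Q_\sigma(\phi_j)$ have norm $\lesssim|h|/N$. Up to an error $\lesssim\varepsilon|h|^2$, the quantity $N^2Q_\sigma(\phi_j)$ therefore equals

$$
N^2\langle r_0,A_{\dot a}F\rangle_Y=\int_{\mathbb T}\big(\tilde\kappa^2\nu_\omega(a\dot a)-\tilde\kappa\,\nu_\omega(a_\star\dot a)\big)\,d\omega .
$$

By (22) and $|\dot a|\lesssim|h|$, replacing $\tilde\kappa$ by $\kappa$ adds an error of the same order. Thus

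$$
\Big|N^2Q_\sigma(\phi_j)-\int_{\mathbb T}\nu_\omega\big((\kappa a-a_\star)\,\kappa\dot a\big)\,d\omega\Big|\lesssim\varepsilon|h|^2 . \tag{26}
$$

**5. Positivity.** Fix $\omega$, and define $u(\theta)$ by $\kappa a=a_\star e^{-u}$. Then $e^{|u|}\lesssim1$. In both models, each of $u$ and $-\dot a/a$ differs from $\gamma$ by a quantity independent of $\theta$. By (21), such a constant contributes nothing to the integrand in (26). Hence

$$
\nu_\omega\big((\kappa a-a_\star)\kappa\dot a\big)=\nu_\omega\big(a_\star^2\,u\,e^{-u}(1-e^{-u})\big)\gtrsim\nu_\omega(u^2),
$$

where we used $ue^{-u}(1-e^{-u})\ge u^2e^{-2|u|}$.

Keep only the term $\zeta=\omega$ in $\nu_\omega$. The mean of $u^2$ on a great circle is at least the variance of $\gamma$ on that circle, so

$$
\nu_\omega(u^2)\ge c|\omega|\big(\mathcal F(\gamma^2)(\omega)-(\mathcal F\gamma)(\omega)^2\big).
$$

Integrating over $|\omega|\le1$ shows that the integral in (26) is $\gtrsim\|\gamma\|_{L^2(\mathbb S^2)}^2-\|\mathcal F\gamma\|_{L^2(\mathbb S^2)}^2$.

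By the Funk–Hecke formula, $\mathcal F$ multiplies spherical harmonics of degree $l$ by the Legendre value $P_l(0)$. This value is $1$ for $l=0$ and has modulus at most $1/2$ for $l\ge1$. The last difference is therefore at least $\frac34\operatorname{Var}_\theta\gamma$, which proves (11). ∎

### E. Proof of Step III

Write $f^\star=\bar f+f_\xi$, where $f_\xi=N^{-1/2}\sum_j\xi_j\phi_j$. By (9), $\|f_\xi\|\le CN^{-3/2}|\xi|\le C$.

*Expectation.* Since $Q_\sigma$ is a quadratic form, $\mathbb E\,Q_\sigma(f_\xi)=N^{-1}\sum_jv_jQ_\sigma(\phi_j)$. At most $C\rho N^3$ voxels are excluded from Step II. For each of them, both $N^2|Q_\sigma(\phi_j)|$ and $\operatorname{Var}_\theta Dh(x_j,\theta)$ are $\lesssim|h|^2$. Summing (11) and using Definition 1 with $\lambda\ge1/\Gamma$, we get

$$
\mathbb E\,Q_\sigma(f_\xi)\ge\big(\Gamma^{-C}-\Gamma^C\eta\big)|h|^2 . \tag{27}
$$

*Uniform concentration.* For $\sigma\in\mathcal K_0$ and a unit vector $\hat h\in\mathbb R^d$, set

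$$
\bar w=\int_0^1\partial w_{\sigma^\star+t(\sigma-\sigma^\star)}[\hat h]\,dt,\qquad
\tilde Q_{\sigma,\hat h}(f)=\big\langle(I-A_\sigma A_\sigma^+)A_{\bar w}f,\ A_{\partial w_\sigma[\hat h]}A_\sigma^+A_\star f\big\rangle_Y .
$$

For $h\ne0$ we have $Q_\sigma=|h|^2\tilde Q_{\sigma,h/|h|}$. By (8), every operator in this formula has norm $\lesssim1$ and Lipschitz constant $\lesssim1$ in $(\sigma,\hat h)$. The same is then true of the quadratic form $\tilde Q_{\sigma,\hat h}$ on $W$.

The Hanson–Wright inequality [23, Theorem 1.1] states that, for independent centered $|\xi_j|\le1$ and any matrix $S$,

$$
\mathbb P\big(|\xi^\top S\xi-\mathbb E\,\xi^\top S\xi|>\eta\big)\le2\exp\Big(-c\min\Big\{\frac{\eta^2}{\|S\|_F^2},\frac\eta{\|S\|_{\rm op}}\Big\}\Big).
$$

The symmetric matrix of $\xi\mapsto\tilde Q_{\sigma,\hat h}(f_\xi)$ has $\|S\|_{\rm op}\lesssim N^{-3}$, and hence $\|S\|_F^2\lesssim N^{-3}$. Since $\eta\ge N^{-1/4}$, the probability above is at most $2e^{-N^2}$ for $c_1$ large.

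The set of pairs $(\sigma,\hat h)$ has an $\eta$-net whose log-cardinality is $\lesssim\log N$. Take a union bound over this net, and extend to all pairs by the Lipschitz property. With probability at least $1-n^{-10}$,

$$
\sup_{\sigma,\hat h}\big|\tilde Q_{\sigma,\hat h}(f_\xi)-\mathbb E\,\tilde Q_{\sigma,\hat h}(f_\xi)\big|\lesssim\eta .
$$

Adding $\bar f$ changes $\tilde Q_{\sigma,\hat h}$ by $\lesssim\|\bar f\|\le\eta$. Together with (27), this proves (12) for $c_1$ large. ∎

### F. Proof of Step IV

We first bound a single measurement. On each cell of the color grid, $f\in W$ is a polynomial of bounded degree. By equivalence of norms and scaling, $|\delta_zf|^2+|f(\cdot+z/N)|^2$ is bounded on a cell by $CN^3$ times the squared $H^1$ norm of $f$ on that cell and its neighbors. A ray meets a cell in length at most $\sqrt3/N$. Summing over cells and using (18) and (9), we get

$$
|\delta_zA_wf(\ell)|^2\le C[w]^2N^2\|f\|_{H^1}^2\le C[w]^2\,n\,\|f\|^2 \tag{28}
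$$

for every $\ell$ and $z$.

Fix basic weights $w,w'$ and an orthonormal basis of $W$. Let $g_i,g_i'\in\mathbb R^n$ represent the functionals $f\mapsto\delta_{z_i}A_wf(\ell_i)$ and $f\mapsto\delta_{z_i}A_{w'}f(\ell_i)$. By (28) and (8), $|g_i|^2\lesssim n$ and $\|\mathbb E\,g_ig_i^\top\|_{\rm op}\lesssim1$, and likewise for $g_i'$. The independent centered matrices $X_i=g_ig_i'^\top-\mathbb E\,g_ig_i'^\top$ therefore satisfy

$$
\|X_i\|_{\rm op},\ \ \|\mathbb E\,X_iX_i^\top\|_{\rm op},\ \ \|\mathbb E\,X_i^\top X_i\|_{\rm op}\ \le\ L:=\Gamma^Cn .
$$

Under these bounds, the matrix Bernstein inequality [24, Theorem 1.6] gives

$$
\mathbb P\Big(\Big\|\frac1m\sum_iX_i\Big\|_{\rm op}>\eta\Big)\le2n\exp\Big(-\frac{m\eta^2/2}{L(1+\eta/3)}\Big)\le2n\exp\big(-\Gamma^{-C}\eta^{-2}\log n\big).
$$

Take an $n^{-2}$-net of $\mathcal K_0$. The logarithm of the number of pairs of basic weights at net points is $\lesssim\log n$. For $c_1$ large, a union bound shows that the deviation is at most $\eta$ for all these pairs, with probability at least $1-n^{-10}$.

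Moving to the nearest net point changes a basic weight by $\lesssim n^{-2}$ in the norm $[\cdot]$. By (28), this changes both bilinear forms by $\lesssim1/n$ in operator norm, and the total change is at most $\eta$. This proves (13) for single terms. The general case follows by bilinearity. ∎

## Appendix B. Proof of Theorem 3

For $h\in\mathbb R^d$, let $\Psi_h(x)=\operatorname{Var}_\theta Dh(x,\theta)$. This function is bounded by $C|h|^2$ and is $CM|h|^2$-Lipschitz. Its Riemann sum over the $x_j$ in $\Omega$, or in a ball $O\subset\Omega$, thus differs from its integral by at most $CM|h|^2/N$. For (a) and (b) it suffices to bound these integrals from below. We use the identity $\theta\cdot\nabla_xDh=-h$.

**(a)** Let $\psi(x)=h(x)\prod_i\sin^2(\pi Mx_i)$ on $\Omega$. This function vanishes on $\partial\Omega$. Equivalence of norms on each cell of the density grid gives

$$
\int_\Omega h\psi\ge cM^{-3}|h|^2,\qquad\int_\Omega|\nabla\psi|^2\le CM^{-1}|h|^2 .
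$$

Integrate by parts, average over $\theta$, and use $\mathbb E\,\theta=0$. This yields

$$
\int_\Omega h\psi=\int_\Omega\mathbb E_\theta\big[(Dh-\mathbb E_\theta Dh)\,\theta\cdot\nabla\psi\big]\le\Big(\int_\Omega\Psi_h\Big)^{1/2}\|\nabla\psi\|_{L^2(\Omega)} .
$$

Hence $\int_\Omega\Psi_h\ge cM^{-5}|h|^2$. The Riemann sum retains half of this bound when $N\ge CM^6$.

**(b)** The map $h\mapsto\int_O\Psi_h$ is a nonnegative quadratic form on $\mathbb R^d$, so it suffices to show that it vanishes only at $h=0$.

Suppose that it vanishes at $h$. Then $Dh(x,\theta)=k(x)$ for all $x\in O$ and all $\theta$. The derivative of $k$ along $\theta$ is $-h(x)$, and so is its derivative along $-\theta$. Hence $h=0$ on $O$, and $k$ is constant there. Averaging over $\theta$ gives

$$
\int h(x')\,|x-x'|^{-2}\,dx'=4\pi k\qquad(x\in O).
$$

In $\mathbb R^3$, the Laplacian of $|x|^{-a}$ is $a(a-1)|x|^{-a-2}$ away from the origin. Applying it repeatedly, we get $\int h(x')|x-x'|^{-2i}dx'=0$ for all integers $i\ge2$ and all $x\in O$.

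For fixed $x\in O$, the quantity $|x-x'|^{-2}$ ranges over a compact subset of $(0,\infty)$ on the support of $h$. By the Weierstrass theorem, the powers of degree at least $2$ span a dense subspace of the continuous functions on that set. Therefore $\int h(x')e^{-|x-x'|^2}dx'=0$ on $O$. This convolution is real analytic, so it vanishes everywhere. Taking Fourier transforms gives $h=0$.

**(c)** The function $\bar f$ is $CN$-Lipschitz. Bounding the squared $L^2$ norm by the product of the $L^\infty$ and $L^1$ norms gives, for $z\in\mathbb R^3$,

$$
\|\bar f(\cdot+z)-\bar f\|_{L^2}^2\le C\min(1,N|z|)\,|z|\,\|\nabla\bar f\|_{L^1}.
$$

Insert this into the difference characterization of $H^{1/2}$:

$$
\|\bar f\|^2\le C\|\bar f\|_{L^2}^2+C\int_{|z|\le1}\frac{\|\bar f(\cdot+z)-\bar f\|_{L^2}^2}{|z|^4}\,dz\le C\big(1+\|\nabla\bar f\|_{L^1}\log N\big).\qquad∎
$$
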